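# Efficient Forgetting in No-regret Multiagent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only its own payoffs can earn, on long-run average, the minimax value against the policies its opponents actually use. However, one hostile round can lower this value forever. We ask how quickly the guarantee can forget such a round, and at what cost. A requirement $(\epsilon,L,M)$ demands that, on every window of $L$ rounds, the average payoff fall at most $\epsilon$ below the minimax value against the policies used in that window and the $M$ rounds before it. For $k$ actions and $T$ rounds we show, up to logarithmic factors, that (1) a family of requirements can be met exactly when $\epsilon_i^2L_i\gtrsim k$ and $\epsilon_i\epsilon_j(L_j+M_j)\gtrsim k$ for all $i,j$, and (2) the smallest regret compatible with it is $\sqrt{kT}+\max_i kT/(\epsilon_iL_i+\epsilon_i^2M_i)$. In particular, optimal accuracy at all window lengths is possible exactly when $L+M\gtrsim\sqrt{LT}$. The optimal regret is then $k^{1/4}T^{3/4}$ with the fastest forgetting, and $k^{1/3}T^{2/3}$ with none.

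## Introduction

An agent that learns among other agents needs some protection against whatever they may do. Powers and Shoham (2005) asked that its average payoff approach at least the minimax value of the game. Banerjee and Peng (2005) obtained more, using only the learner's own payoffs. Their benchmark is the *Opponent Dependent MiniMax* (ODMM) value, in which the minimum runs only over the policies that the opponents actually play.

ODMM is meant to give the learner the benefit of benign opponents. Yet a policy played once, long ago, weighs on it as much as the policy being played now. Also, a guarantee on the overall average permits long stretches of poor payoffs. Both points suggest the following demand.

**Requirement $(\epsilon,L,M)$:** on every window of $L$ rounds, the average payoff is at most $\epsilon$ below the ODMM value of that window and the $M$ rounds preceding it.

We call $M$ the *look-back*. A designer will usually want several requirements together, such as rough protection that reacts quickly and accurate protection in the long run. Which combinations are possible, and how much regret do they cost?

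We answer both questions for every family of requirements. Up to logarithmic factors, two conditions are necessary and sufficient.

**Condition 1:** $\epsilon_i^2L_i\gtrsim k$ for every requirement $i$.

**Condition 2:** $\epsilon_i\epsilon_j(L_j+M_j)\gtrsim k$ for every pair $i,j$.

When they hold, the optimal regret against the best fixed action is

$$\tilde\Theta\left(\sqrt{kT}+\max_i\frac{kT}{\epsilon_iL_i+\epsilon_i^2M_i}\right).$$

So requirements conflict only in pairs, and a feasible family costs about as much as its most expensive member. For Condition 2, a round of look-back is worth a round of window. For regret, it is worth only $\epsilon$ rounds of window.

Our learner does not know the game, the opponents' actions or any ODMM value. Its guarantees hold with high probability against adaptive opponents and do not depend on their number. The lower bounds hold even when the game is known and the opponents fix their policies in advance.

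## Repeated Games and Security Requirements

The learner has $k\ge2$ actions and plays for a known number $T\ge k$ of rounds. Its payoff matrix $\mathbf R$ has entries in $[0,1]$. In round $t$ the opponents choose a joint policy $\rho^t$, which may depend on the whole history, and the learner chooses a mixed policy $x_t$. Actions $a_t\sim x_t$ and $b_t\sim\rho^t$ are drawn independently. The learner observes only $X_t=R(a_t,b_t)$.

Write $r_t=\mathbf R\rho^t$ for the vector of expected payoffs. The corresponding losses are $\ell_t=1-X_t$ and $\mu_t=\mathbf 1-r_t$. A quantity is *predictable* if it is determined before the actions of its round are drawn.

**Definition 1** *The ODMM value of a nonempty set $J$ of rounds is*

$$V(J)=\max_{\eta}\min_{t\in J}\ \eta\cdot r_t,$$

*where $\eta$ ranges over the learner's mixed policies. For a window $I=[s,s+L-1]\subseteq[1,T]$, put $V(I,M)=V([\max(1,s-M),\,s+L-1])$.*

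Enlarging $J$ can only lower $V(J)$, and $V(J)$ is never below the minimax value of the game.

**Definition 2** *A requirement is a triple $(\epsilon,L,M)$ with $0<\epsilon\le1/32$ and integers $1\le L\le T$, $0\le M\le T$. A play meets it if every window $I$ of length $L$ satisfies*

$$\sum_{t\in I}X_t\ \ge\ L\,\big(V(I,M)-\epsilon\big).\tag{1}$$

*A learner meets it in expectation if, for every game, every deterministic sequence $(\rho^t)$ and every such window, (1) holds with the left side replaced by its expectation.*

If a learner meets $(\epsilon,L,M)$ with probability $1-\delta$, then it meets (1) in expectation with $\epsilon+\delta$ in place of $\epsilon$. We prove upper bounds with high probability and lower bounds in expectation.

**Definition 3** *The regret is $\mathcal R^T=\max_a\sum_{t=1}^T(r_t(a)-X_t)$. For a finite nonempty family $\mathcal S=\{(\epsilon_i,L_i,M_i)\}$, the margin and the price are*

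$$\Gamma(\mathcal S)=\frac1k\min\Big\{\min_i\epsilon_i^2L_i,\ \min_{i,j}\epsilon_i\epsilon_j(L_j+M_j)\Big\},$$

$$\mathcal R^*(\mathcal S)=\sqrt{kT}+\max_i\frac{kT}{\epsilon_iL_i+\epsilon_i^2M_i}.$$

Throughout, $\delta\in(0,1)$ and $\iota=\ln(10kT/\delta)$. Constants in $O(\cdot)$ are universal, and a tilde hides powers of $\iota$. Powers of two may have negative exponents.

## Related Work

One line of work studies benchmarks that depend on the opponents' play. Opportunistic approachability (Bernstein, Mannor, & Shimkin 2014) pursues this idea for vector payoffs. Liu *et al.* (2026a) study a Markov game analogue of ODMM, the empirical Nash value, and Liu *et al.* (2026b) obtain square-root regret in Markov games with unobserved opponents. Ito *et al.* (2026) give logarithmic bounds relative to the pure maximin value. These are guarantees on cumulative payoff. Satisficing in nonstationary bandits (Zhang, Zhu, & Xie 2026) counts shortfalls round by round, but it assumes a known threshold and piecewise stationary payoffs.

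A second line asks for low regret on every window. With full feedback, regret $\tilde O(\sqrt L)$ is possible for all window lengths $L$ at once, so neither look-back nor extra regret is needed. With our feedback this is impossible (Daniely, Gonen, & Shalev-Shwartz 2015), although a second observation per round restores it (Lu *et al.* 2024). Switching regret, for which Zhang (2026) gives optimal rates against oblivious opponents, sums over segments and does not protect each one.

The best guarantee we know of for our problem comes from fixed-share bandit algorithms (Auer *et al.* 2002; Luo *et al.* 2018). For one chosen $D$, they have regret $\tilde O(D+kL/D)$ on windows of length $L$. This corresponds to the case where every $M_i=0$, and it gains nothing from look-back. For instance, if the long-run accuracy is to be $\tilde O(\sqrt{k/T})$, it says nothing about windows much shorter than $\sqrt{kT}$. We protect windows of length $\tilde O(k)$ at the same long-run accuracy. To our knowledge, the trade-offs among look-back, accuracy and regret have not been determined before.

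We borrow several techniques.

- Lemma 1 is a weighted form of implicit exploration (Kocák *et al.* 2014; Neu 2015).
- Weighting a learner's losses by an exponential potential of a violation follows Sinha and Vaze (2024). Huang, Golubchik, and Huang (2023) weight a bandit learner by queue lengths.
- Paying for a departure from a base policy out of earlier gains appears in (Kapralov & Panigrahy 2011). Negative regret pays for exploration in (Agarwal *et al.* 2017; Qian & Wei 2026).
- Restarting optimistic learners at many time scales is in the spirit of (Wei & Luo 2021).
- Theorem 2 adapts the hidden-improvement argument of Daniely, Gonen, and Shalev-Shwartz (2015).

## Guarding a No-regret Algorithm

Our basic module is a *guard*. It modifies the policy of a no-regret learner so as to hold a given payoff level on all windows, until it can prove that the level exceeds the ODMM value. The regret it adds does not grow with the time for which it runs.

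Both the guard and the no-regret learner use the following update. Start with $p_1$ uniform. Given a predictable weight $\omega_t\ge0$, set

$$\hat\ell_t(a)=\frac{\ell_t\,\mathbb 1[a_t=a]}{x_t(a_t)+\omega_t},\qquad p_{t+1}(a)\propto p_t(a)\,e^{-\omega_t\hat\ell_t(a)},\qquad q_t=\omega_t\ell_t\frac{p_t(a_t)}{x_t(a_t)}.\tag{2}$$

Actions are drawn from $x_t$, which need not equal $p_t$.

**Lemma 1** *Suppose that predictable numbers $\Omega_t$ satisfy $\omega_t\le\Omega_t\le1$, and that $\omega_tp_t\le\Omega_tx_t$ coordinatewise. With probability at least $1-(k+5)e^{-\iota}$, the following hold for all actions $a$ and all $n$, with sums over $t\le n$:*

$$\sum\big(q_t-\omega_t\mu_t(a)\big)\le4\iota+2k\sum\omega_t\Omega_t,\tag{3}$$

$$\Big|\sum(q_t-\omega_t\,p_t\cdot\mu_t)\Big|\le\iota+\sum\omega_t\Omega_t,\qquad \Big|\sum\omega_t(\ell_t-x_t\cdot\mu_t)\Big|\le\iota+\sum\omega_t\Omega_t.\tag{4}$$

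**Proof :** We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

Both $q_t$ and $\omega_t\ell_t$ lie in $[0,\Omega_t]$. Their conditional means are $\omega_tp_t\cdot\mu_t$ and $\omega_tx_t\cdot\mu_t$, so their conditional variances are at most $\omega_t\Omega_t$. Since $e^s\le1+s+s^2$ for $|s|\le1$, four applications of Ville's inequality give (4).

Now let $c_t\in[0,\omega_t]^k$ be predictable, and put $s=c_t(a_t)\ell_t/x_t(a_t)$. Then $c_t\cdot\hat\ell_t\le s/(1+s)\le\ln(1+s)$, and the conditional mean of $s$ is at most $c_t\cdot\mu_t$. Hence $\exp\sum c_t\cdot(\hat\ell_t-\mu_t)$ is a supermartingale. Take $c_t$ to be $\omega_t$ times each unit vector, and also $c_t=\omega_t\Omega_t\mathbf 1$. Outside $k+1$ further events of probability at most $e^{-\iota}$,

$$\sum\omega_t\hat\ell_t(a)\le\iota+\sum\omega_t\mu_t(a),\qquad Z:=\sum\omega_t\Omega_t\hat\ell_t(a_t)\le\iota+k\sum\omega_t\Omega_t.$$

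The standard inequality for exponential weights with nonnegative losses gives

$$\sum\omega_t\big(p_t\cdot\hat\ell_t-\hat\ell_t(a)\big)\le\ln k+\tfrac12\sum\omega_t^2p_t(a_t)\hat\ell_t(a_t)^2\le\iota+Z/2.$$

Finally, $q_t-\omega_tp_t\cdot\hat\ell_t=\omega_t^2\hat\ell_t(a_t)p_t(a_t)/x_t(a_t)$, and these terms sum to at most $Z$. Adding the bounds gives (3). ∎

A guard has a *target* $v\in[0,1]$ and a *step* $d$, which is a power of two in $[\sqrt{k/(2T)},1]$. It is called on a predictable set of rounds, its *own* rounds, and is frozen in the others. When called, it receives a base policy $z_t$. Put

$$K=200k\iota,\qquad Q=32\iota^2K=O(k\iota^3).$$

The guard works in *attempts*. Each attempt has a parameter $\beta$, and the first has $\beta=d/K$. An attempt starts with a uniform policy $p$, a counter $Y=0$, and potentials $\phi_g=0$ for $g\in\{d,2d,\dots,1\}$. Write $\Phi=\sum_g\phi_g$. In each of its own rounds the guard does the following.

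1. Compute $\omega_t=\sum_g g\phi_g/K$, $\ h_t=\sum_g g^2\phi_g/K$ and $\Omega_t=\beta+\omega_t$.
2. Play $x_t=(\beta z_t+\omega_tp_t)/\Omega_t$, and update $p$ by (2).
3. Set $\phi_g\leftarrow\phi_g\big(1+\frac gK(v-g-X_t)\big)+T^{-2}$ for each $g$.
4. Set $Y\leftarrow Y+q_t-\omega_t(1-v)-h_t/4$.
5. If $Y>4\iota$, raise an *alarm* and stop. Otherwise, if $\Phi>24\iota$, begin a new attempt with $\beta$ halved.

A shortfall at any time scale raises a potential, and so moves play from $z_t$ towards $p_t$. Put $\theta_t=\Omega_t/\beta\ge1$, and note that $z_t\le\theta_tx_t$.

The potentials are nonnegative, and $\Phi\le24\iota$ at the start of each round. Hence $\Omega_t\le1$. Cauchy–Schwarz gives $\omega_t^2\le\Phi h_t/K$. Also $h_t\ge d\omega_t$, which gives $\beta\omega_t\le h_t/K$. Therefore

$$k\,\omega_t\Omega_t\le h_t/8.\tag{5}$$

Our learner will hand each round to one guard, and all guards share one base policy $z_t$. This policy follows (2) with weight $\zeta=1/(9\sqrt{kT})$ in rounds where $\zeta\theta_t\le1$, and weight $0$ in the other rounds. Lemma 1 applies to it, with $\theta_t$ times the weight in the role of $\Omega_t$.

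Lemma 1 also applies to each attempt, with zero weights outside its rounds. At most $T$ attempts ever play, and we index them by the order of their first rounds. By a union bound and Azuma's inequality, with probability at least $1-\delta$ all these conclusions hold and $\sum_{t=1}^T(x_t\cdot r_t-X_t)\le\sqrt{2T\iota}$. **The rest of this section, and the next, take place on this event.**

**Lemma 2** *Every guard has the following properties.*

*(a) If it raises an alarm, the ODMM value of its own rounds is less than $v$.*

*(b) Over its own rounds, $\sum\big[(z_t-x_t)\cdot r_t+\frac d2(\theta_t-1)\big]\le Q/d$.*

*(c) Over any $n$ consecutive own rounds, $\sum(v-X_t)\le2gn+Q/g$ for every real $g\ge d$.*

**Proof :** Consider an initial segment of an attempt, and let $H=\sum h_t$.

(a) By (3) and (5), $Y\le4\iota+\sum\omega_t(v-r_t(a))$ for all $a$. At an alarm, every mixed policy $\eta$ therefore has $\sum\omega_t(v-\eta\cdot r_t)>0$. So $\eta\cdot r_t<v$ in some own round.

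(b) Summing step 3 gives $\Phi\le1+\sum\omega_t(v-X_t)-H$. The counter $Y$ grows by at most 1 per round, so $Y\le4\iota+1$. Since $\beta(z_t-x_t)=\omega_t(x_t-p_t)$, inequalities (4) and (5) give

$$\begin{aligned}\beta\sum(z_t-x_t)\cdot r_t&=\sum\omega_t(p_t-x_t)\cdot\mu_t\\&\le\sum(q_t-\omega_t\ell_t)+2\iota+H/8\\&=Y+\sum\omega_t(X_t-v)+2\iota+3H/8\\&\le8\iota-\Phi-H/2.\end{aligned}$$

As $h_t\ge d\omega_t=d\beta(\theta_t-1)$, it follows that

$$\sum\Big[(z_t-x_t)\cdot r_t+\frac d2(\theta_t-1)\Big]\le\frac{8\iota-\Phi}{\beta}.\tag{6}$$

If there is only one attempt, this is at most $8\iota K/d\le Q/d$. Otherwise, every attempt but the last ends with $\Phi>24\iota$ and contributes at most $-16\iota/\beta$. The last attempt contributes at most $8\iota/(\beta'/2)$, where $\beta'$ is its predecessor's parameter. The total is then at most $0$.

(c) The left side of (6) is at least $-T$. So an attempt that has a successor has $\beta\ge1/T$, and there are at most $1+\log_2T\le2\iota$ attempts.

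Take $n$ consecutive rounds of one attempt, and $g\in\{d,2d,\dots,1\}$. After the first of these rounds $\phi_g\ge T^{-2}$, and after the last $\phi_g\le49\iota$. We use $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. Summing over all these rounds but the first,

$$\frac gK\sum(v-g-X_t)-\frac{4g^2n}{K^2}\le\ln(49\iota T^2)\le7\iota.$$

With the first round included, $\sum(v-X_t)\le2gn+8\iota K/g$. Summing over attempts replaces the last term by $Q/(2g)$. For real $g\in[d,1]$, round $g$ down to a power of two. For $g>1$ the claim is trivial. ∎

We can now bound the regret of any learner built from guards. Apply (3) and (4) to the base policy. A round of weight zero costs at most $1<\zeta\theta_t$, so for all $a$,

$$\sum_{t=1}^T\big(r_t(a)-z_t\cdot r_t\big)\le\frac{5\iota}\zeta+3k\zeta\sum_{t=1}^T\theta_t.$$

Every guard has $d/2\ge3k\zeta$. Adding Lemma 2(b) over all guards, and using the bound from Azuma's inequality, we get

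$$\mathcal R^T\le O(\iota\sqrt{kT})+\sum_{\text{guards}}\frac Qd.\tag{7}$$

It remains to choose the targets without creating too many guards.

## Arbitrary Opponents

Targets are chosen by *bidders*. A bidder has a *type* $(\alpha,D,P)$, consisting of powers of two with

$$\alpha\le1,\qquad P\le2T,\qquad k/\alpha\le D\le\alpha P.\tag{8}$$

These inequalities imply $\alpha\ge\sqrt{k/(2T)}$, and there are $O(\iota^3)$ types.

A bidder cuts time into *epochs* of $P$ rounds. It starts each epoch with a ceiling $u=1$ and a step $d=1$, and proceeds in *stages*. For each stage it creates a new guard with step $d$ and target $v=\max(u-d,0)$. It bids $v-2d$ in every round of the stage. The stage ends with the epoch, or earlier as follows.

- If the guard raises an alarm, the bidder sets $u\leftarrow v$ and $d\leftarrow\min(2d,1)$.
- Otherwise, if $d>\alpha$ and $D/d$ rounds of the game have passed in this stage, the stage *times out* and the bidder sets $d\leftarrow d/2$.

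The learner runs a set of bidders of distinct types. **Each round is played by the guard of the highest bidder**, with ties broken by a fixed rule.

By Lemma 2(a), an alarm requires $v>0$. Hence each alarm lowers $u$ by exactly $d$ and doubles $d$.

**Lemma 3** *Fix a bidder and one of its epochs.*

*(a) In round $t$, the ceiling $u$ is at least the ODMM value of the epoch's rounds up to $t$.*

*(b) Between the starts of two stages with the same step $d$, the ceiling falls by at least $d/2$, and at least $D/(2d)$ rounds pass.*

**Proof :** Part (a) follows from Lemma 2(a), since adding rounds cannot raise an ODMM value.

For (b), consider two successive stages with step $d$. If the first ends in an alarm, $u$ falls by $d$. The step can then return to $d$ only through a time-out at step $2d$, which takes $D/(2d)$ rounds. If the first times out, it lasted $D/d$ rounds. The step can then return to $d$ only through an alarm at step $d/2$, which lowers $u$ by $d/2$. ∎

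The next lemma turns a lower bound on the bids into a lower bound on payoffs. Let $\kappa$ be the largest value of $k/(\alpha P)$ among the bidders in use.

**Lemma 4** *If the highest bid is at least $b$ throughout an interval $J$, then*

$$\sum_{t\in J}(b-X_t)\le O(\iota^7)\big(\sqrt{k|J|}+\kappa|J|\big).$$

**Proof :** We may assume $b>0$. Fix one bidder and one epoch. We claim that the rounds of $J$ which it wins in this epoch contribute at most

$$O(\iota^4)\min\{k/\alpha,\ \sqrt{k|J|}\}.\tag{9}$$

Fix a step $d$. Number the stages with step $d$ that win a round of $J$ as $j=1,2,\dots$, from the latest backwards. Their targets are positive, so each equals $u-d$. By Lemma 3(b), the $j$th target is at least $b+2d+(j-1)d/2$. Apply Lemma 2(c) with $g=(j+3)d/4$. The $j$th stage then contributes at most $Q/g\le4Q/(jd)$, so step $d$ contributes at most $4\iota Q/d$ in all.

Summing over $d\ge\alpha$ gives the first bound in (9). The same estimate bounds the contribution of all steps $d\ge\sqrt{k/|J|}$ by $O(\iota^4\sqrt{k|J|})$.

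Now let $d<\sqrt{k/|J|}$. Stages with this step start at least $D/(2d)\ge k/(2d^2)>|J|/2$ rounds apart, so at most three of them meet $J$. By Lemma 2(c) with $g=\sqrt{k/|J|}$, each contributes $O(\iota^3\sqrt{k|J|})$. There are $O(\iota)$ steps, which proves (9).

For each bidder, $J$ consists of at most $|J|/P$ full epochs and at most two partial ones. Use the first bound in (9) for the full epochs and the second for the partial ones. Summing over the $O(\iota^3)$ bidders completes the proof. ∎

**Theorem 1** *There is a universal constant $C$ with the following property. If $\Gamma(\mathcal S)\ge C\iota^{18}$, then there is a learner which, in every game and against arbitrary opponents, with probability at least $1-\delta$ meets all the requirements in $\mathcal S$ and has $\mathcal R^T\le O(\iota^{11})\,\mathcal R^*(\mathcal S)$.*

**Proof :** *Choice of bidders.* Let $\Lambda=C_1\iota^2$ for a large constant $C_1$. We choose $C$ after $C_1$.

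Fix $(\epsilon,L,M)\in\mathcal S$. Let $D$ be the largest power of two not exceeding $\epsilon L/\Lambda$, and let $\bar L$ be the power of two in $[L,2L)$. For each power of two $P\ge D$ such that $[P,2P)$ contains an integer of $[M,M+L-1]$, include the type

$$(\alpha,D,P),\qquad\alpha=D/\min(P,\bar L).$$

There is at least one such $P$. We have $\alpha D\ge D^2/(2L)\ge\epsilon^2L/(8\Lambda^2)\ge k$, and the other inequalities in (8) are immediate. Since $P>M/2$,

$$\alpha P\ge D\max\Big(1,\frac M{4L}\Big)\ge\frac{\epsilon(L+M)}{10\Lambda},\qquad\alpha^2P\ge\frac{\epsilon^2M}{32\Lambda^2}.\tag{10}$$

Run one bidder for each type obtained from some member of $\mathcal S$. By (10) and the definition of the margin, $\kappa\le10\Lambda\epsilon_i/\Gamma(\mathcal S)$ for every $i$.

*The requirements.* Fix $(\epsilon,L,M)\in\mathcal S$ and a window $I=[s,s+L-1]$. Write $V=V(I,M)$. For each $P$ included above, let

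$$I_P=\{s+m\in I:\ P\le M+m<2P\}.$$

These $O(\iota)$ disjoint intervals cover all but at most $D$ rounds of $I$. Each has $|I_P|\le\min(P,L)$, so $\alpha|I_P|\le D$.

Consider the bidder of type $(\alpha,D,P)$. At most two of its epochs meet $I_P$, and neither starts before round $s-M$. By Lemma 3(a), $u\ge V$ throughout $I_P$. Its bid is always at least $u-3d$.

Call a stage meeting $I_P$ *low* if $d>\alpha$ and $u<V+3d$. By Lemma 3(b), each epoch has at most six low stages for each step. So there are $O(\iota)$ low stages. Each lasts at most $D/d$ rounds and bids at least $V-3d$. In all other rounds of $I_P$ the bid is at least $V-3\alpha$.

Cut $I_P$ at the endpoints of the low stages, and apply Lemma 4 to each of the $O(\iota)$ parts. This gives

$$\sum_{t\in I_P}(V-X_t)\le3\alpha|I_P|+O(\iota)D+O(\iota^8)\big(\sqrt{kL}+\kappa L\big).$$

Summing over $P$ and adding the uncovered rounds,

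$$\sum_{t\in I}(V-X_t)\le O(\iota^2)D+O(\iota^9)\Big(\frac1{\sqrt{\Gamma(\mathcal S)}}+\frac{10\Lambda}{\Gamma(\mathcal S)}\Big)\epsilon L.$$

The first term is at most $\epsilon L/2$ when $C_1$ is large. The second is then at most $\epsilon L/2$ when $C$ is large. This proves (1).

*The regret.* By Lemma 3(b) and (8), the number of stages with step $d$ in an epoch is at most

$$1+\min(2/d,\ 2dP/D)\le3\min(1/d,\ dP/D).$$

So an epoch adds $O(\iota Q)\min(\alpha^{-2},P/D)$ to the sum in (7). A bidder has at most $3T/P$ epochs. By (10) and $D\ge\epsilon L/(2\Lambda)$, it adds at most

$$O(\iota^4)\frac{kT}{\max(\alpha^2P,\,D)}\le O(\iota^8)\frac{kT}{\epsilon L+\epsilon^2M},$$

where $(\epsilon,L,M)$ is a requirement that produced its type. Summing over the $O(\iota^3)$ bidders proves the theorem. ∎

Only one guard is updated in each round. Once the types are chosen, a round therefore takes $O(k+\iota^3)$ arithmetic operations, however large $\mathcal S$ is. Applying the theorem with $\delta=1/T$ and every $\epsilon_i$ halved gives a learner that meets $\mathcal S$ in expectation, with expected regret $\tilde O(\mathcal R^*(\mathcal S))$. The next two sections show that this is optimal up to logarithmic factors.

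## (Nearly) Stationary Opponents

A learner whose benchmark forgets must keep checking whether a bad action has become good. Against stationary opponents these checks are wasted, and every other requirement must be able to absorb their cost.

All our lower bounds use one game. There are $k$ opponents, each with actions $\{0,1\}$, and action $a$ pays the learner the bit chosen by opponent $a$. By playing independently, the opponents can produce Bernoulli payoffs with any prescribed means $r_t$. Let $N_a(U)$ be the number of times action $a$ is played in a set $U$ of rounds.

**Lemma 5** *Suppose a learner meets $(\epsilon,L,M)$ in expectation, and put $\gamma=4\epsilon$.*

*(a) We have $\epsilon^2L\ge k/1600$.*

*(b) Let $r$ and $r'$ be deterministic sequences with entries in $[1/4,3/4]$, where $r'$ is obtained by raising action $a$ by $2\gamma$ on a set $U$ of rounds. Let $I\subseteq U$ be a window of length $L$, and let $V'$ be the value $V(I,M)$ under $r'$. Suppose that throughout $I$, under $r'$, action $a$ has mean $V'$ and every other action has mean at most $V'-\gamma$. Then*

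$$\mathbb E_rN_a(U)\ge\frac1{200\gamma^2}.$$

**Proof :** In the setting of (b), the requirement gives $\mathbb E_{r'}N_a(I)\ge3L/4$. Suppose that $\mathbb E_rN_a(I)\le L/2$. Then the two laws of the learner's history are at total variation distance at least $1/4$. By Pinsker's inequality their relative entropy is at least $1/8$.

The relative entropy of Bernoulli($y$) with respect to Bernoulli($y'$) is at most $(y-y')^2/(y'(1-y'))$. By the chain rule, that of the two histories is at most $\frac{64}3\gamma^2\,\mathbb E_rN_a(U)$. Hence

$$\mathbb E_rN_a(I)>L/2\quad\text{or}\quad\mathbb E_rN_a(U)\ge1/(200\gamma^2).\tag{11}$$

Now take the stationary sequence

$$r_t=(\tfrac12,\ \tfrac12-\gamma,\ \dots,\ \tfrac12-\gamma)\tag{12}$$

and $U=I=[1,L]$. The hypotheses of (b) hold for every $a\ge2$. The requirement under $r$ gives $\sum_{a\ge2}\mathbb E_rN_a(I)\le L/4$. So the second alternative in (11) holds for each $a\ge2$, and $L/4\ge(k-1)/(200\gamma^2)$. This proves (a). It also shows that the first alternative in (11) always implies the second, which proves (b). ∎

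**Theorem 2** *If some learner meets every requirement of $\mathcal S$ in expectation, then $\Gamma(\mathcal S)\ge1/6400$.*

**Proof :** Lemma 5(a) handles the terms $\epsilon_i^2L_i$. Fix a pair $i,j$. If $L_j+M_j>T$, then

$$\epsilon_i\epsilon_j(L_j+M_j)\ge\epsilon_i\epsilon_j\sqrt{L_iL_j}\ge k/1600.$$

Otherwise, use the sequence (12) with $\gamma=4\epsilon_j$. The horizon contains at least $T/(2(L_j+M_j))$ disjoint blocks of length $L_j+M_j$. Lemma 5(b) applies to each block $U$ and each $a\ge2$, with $I$ the last $L_j$ rounds of $U$. The expected total shortfall from $1/2$ is therefore at least

$$\frac T{2(L_j+M_j)}\cdot\frac{k-1}{200\gamma}\ \ge\ \frac{kT}{3200\,\epsilon_j(L_j+M_j)}.$$

The expected shortfall in each round is nonnegative, and at most $2T/L_i$ windows of length $L_i$ cover the horizon. Requirement $i$ therefore bounds the same quantity by $2\epsilon_iT$. Comparing the two bounds gives the result. ∎

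The checks in this proof cost about $k/(\epsilon(L+M))$ per round. This can be smaller than the rate in Theorem 1 by a factor of $\epsilon$, so the regret lower bound needs different opponents.

## Deteriorating Opponents

Suppose that all payoffs decline together, while one action remains the best throughout. A learner concerned only with regret can ignore such a decline. A learner with an ODMM requirement cannot. If some other action has failed to decline, then the ODMM value exceeds what the learner is now earning. It must therefore test every action after every decline.

**Theorem 3** *There is a universal constant $c>0$ such that any learner meeting every requirement of $\mathcal S$ in expectation has $\mathbb E\,\mathcal R^T\ge c\,\mathcal R^*(\mathcal S)$ against some deterministic sequence of opponent policies.*

**Proof :** For $T\ge k$, every learner has expected regret at least a constant times $\sqrt{kT}$ on some stationary Bernoulli instance (Auer *et al.* 2002). It remains to obtain the second term of $\mathcal R^*$ for each $(\epsilon,L,M)\in\mathcal S$.

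Put $\gamma=4\epsilon$ and $m=\lfloor1/(8\gamma)\rfloor$. Since $\epsilon\le1/32$, we have $m\ge1$ and $m\ge1/(64\epsilon)$. At *level* $j\in\{0,\dots,m\}$, action 1 has mean $\frac34-2j\gamma$ and every other action has mean $\frac34-(2j+1)\gamma$. All these means lie in $[1/4,3/4]$.

Starting in round 1, the opponents repeat the following cycle. They play levels $1,\dots,m$ for $L$ rounds each, and then level $0$ for $M$ rounds. Call each of the $L$-round pieces a *stair*.

Let $I$ be a complete stair at level $j$, and raise an action $a\ge2$ by $2\gamma$ on $I$. Its mean on $I$ becomes $\frac34-(2j-1)\gamma$, which exceeds every other mean by at least $\gamma$. All rounds in the look-back of $I$ have level at most $j-1$, so action $a$ has at least this mean there too. Hence $V(I,M)=\frac34-(2j-1)\gamma$ in the modified sequence, and Lemma 5(b) applies with $U=I$.

In the unmodified sequence, action 1 is best by $\gamma$ in every round. Each complete stair thus contributes expected regret at least $(k-1)/(200\gamma)\ge k/(1600\epsilon)$, and no round contributes a negative amount.

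Let $n\ge1$ be the number of complete stairs. Stairs come first in each cycle, so they occupy at least $TmL/(mL+M)$ rounds. They also occupy at most $(n+1)L\le2nL$ rounds. Therefore

$$n\ge\frac T{2(L+M/m)}\ge\frac T{128(L+\epsilon M)}.$$

Multiplying by $k/(1600\epsilon)$ completes the proof. ∎

Theorems 1 and 3 show that a feasible family is compatible with regret $\tilde O(\sqrt{kT})$ exactly when $\epsilon_iL_i+\epsilon_i^2M_i\gtrsim\sqrt{kT}$ for all $i$. For example, a fixed accuracy on all windows of length $\tilde O(k)$, with look-back $\sqrt{kT}$, costs only logarithmic factors in regret.

## All Window Lengths at Once

By Lemma 5(a), the best possible accuracy on windows of length $L$ is of order $\sqrt{k/L}$. We now ask for this accuracy at every length.

Take $\delta=1/T$ and $\lambda=2\sqrt C\,\iota^9$, and suppose that $T/k$ exceeds a large enough power of $\iota$. Given a function $M(\cdot)$, let $\mathcal S_M$ consist of the requirements $(\lambda\sqrt{k/L},\,L,\,M(L))$ for all $L\le T$ with $\lambda\sqrt{k/L}\le1/32$.

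**Corollary 1** *The family $\mathcal S_M$ can be met if $L+M(L)\ge\sqrt{LT}$ for all these $L$. It cannot be met in expectation if $L+M(L)<\sqrt{LT}/(6400\lambda^2)$ for one of them. Among learners that meet it, the optimal worst-case expected regret is*

$$\tilde\Theta(k^{1/4}T^{3/4})\ \text{ for }M(L)=\lceil\sqrt{LT}\rceil,\qquad\tilde\Theta(k^{1/3}T^{2/3})\ \text{ for }M(L)=T.$$

**Proof :** The margin is $\lambda^2\min\{1,\ \min_L(L+M(L))/\sqrt{LT}\}$, so the first two claims follow from Theorems 1 and 2.

For $M(L)=\lceil\sqrt{LT}\rceil$, the quantity $\epsilon L+\epsilon^2M$ is $\tilde\Theta(\sqrt{kL}+k\sqrt{T/L})$, which is smallest near $L=\sqrt{kT}$. For $M(L)=T$ it is $\tilde\Theta(\sqrt{kL}+kT/L)$, which is smallest near $L=k^{1/3}T^{2/3}$. Theorems 1 and 3 give the stated rates. ∎

The first choice of look-back also covers the eventually stationary and converging opponents of Banerjee and Peng (2005). Suppose that $\|\rho^t-\rho\|_1\le\xi$ for all $t>t_0$. On any set of such rounds, the ODMM value is at least $V_{BR}-\xi$, where $V_{BR}$ is the value of a best response to $\rho$. So with high probability, *every* window of length $L$ that starts after round $t_0+\lceil\sqrt{LT}\rceil$ has average payoff at least

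$$V_{BR}-\xi-\tilde O(\sqrt{k/L}),$$

whatever happened up to round $t_0$. The learner needs to know none of $t_0$, $\xi$ and $\rho$.

## Conclusion

We have determined, up to logarithmic factors, which window guarantees relative to a forgetful ODMM value can be achieved from a learner's own payoffs, and how much regret they cost. Feasibility is limited by opponents who might improve an action unnoticed. Regret is driven by opponents who make all actions worse.

The main limitation is that our logarithmic factors are large, and we have not tried to optimize them. We also assume a known horizon and do not address equilibrium selection in self-play. Sharp logarithmic factors and the corresponding trade-offs for stochastic games remain open.
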